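# Optimal Approximations for $k$-Submodular Maximization without Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms based on the multilinear extension use randomness twice, to estimate gradients and to round. Huang, Wang and Zhou, who brought this method to $k$-submodular functions, asked whether it can be derandomized. We give a deterministic polynomial-time $(1/2-\varepsilon)$-approximation for every nonnegative $k$-submodular function, $k\ge2$, under a matroid together with $O(1)$ knapsacks. Monotonicity is not needed, and the ratio is optimal for $k=2$ and for unbounded $k$, even among randomized algorithms. For monotone submodular functions the same method gives the optimal ratio $1-1/e-\varepsilon$. We also attain both ratios deterministically for the multilinear relaxation over any down-closed polytope with a separation oracle. The algorithm never estimates the extension at its current point. It builds a small probability space that yields either a good solution or a cutting plane.

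## 1 Introduction

Assigning topics to seed users, features to regression tasks, or sensor types to locations are labeling problems with diminishing returns. Each of $n$ elements receives one of $k$ labels or the empty label $0$, and budgets or quotas limit which elements may be labeled.

Formally, $f:\{0,\dots,k\}^n\to\mathbb R_{\ge0}$ is *$k$-submodular* if
$$f(s)+f(s')\ge f(s\sqcap s')+f(s\sqcup s')\qquad\text{for all }s,s'.$$
Here $s\sqcap s'$ keeps the labels on which $s$ and $s'$ agree. The labeling $s\sqcup s'$ keeps each nonzero label of either one, unless the other has a different nonzero label there. The case $k=1$ is ordinary submodularity.

The most flexible method for constrained maximization is to solve the multilinear relaxation and then round [8, 9, 20]. Huang, Wang and Zhou [18] developed it for general $k$. They obtained ratios $1/2$ for monotone and $1/3$ for non-monotone objectives, and the first open question in their conclusion is derandomization.

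This is a difficulty already for $k=1$. Buchbinder and Feldman removed the randomness for a single matroid [5, 6], with algorithms that build a constant number of integral solutions by matroid-specific greedy or exchange steps. To our knowledge, no deterministic polynomial-time counterpart of continuous greedy was known for general polytopes, or even for a matroid combined with knapsacks.

| Objective | Constraint | Prior deterministic | Prior randomized | Ours (deterministic) |
|---|---|---|---|---|
| $k$-submodular, $k\ge2$ | matroid | $1/3$ [25] | $0.48$ [27] | $\mathbf{1/2}$ |
| $k$-submodular, $k\ge2$ | $O(1)$ knapsacks | $1/3$ [26]$^\dagger$ | $1/2$ [14] | $\mathbf{1/2}$ |
| $k$-submodular, $k\ge2$ | matroid + $O(1)$ knapsacks | $0.245$ [29]$^\dagger$ | $0.2$ [18] | $\mathbf{1/2}$ |
| monotone submodular | matroid + $O(1)$ knapsacks | $0.432$ [24]$^\dagger$ | $1-1/e$ [9] | $\mathbf{1-1/e}$ |
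| monotone submodular | any polytope (fractional) | – | $1-1/e$ [8] | $\mathbf{1-1/e}$ |

*Table 1. Ratios stated in the cited works, omitting $\varepsilon$. The first three rows allow non-monotone objectives. The symbol $\dagger$ marks results for one knapsack only.*

### 1.1 Our contributions

**Theorem 1.1 (Informal, see Theorem 3.1).** Over any down-closed support polytope with a separation oracle, the multilinear extension can be maximized in deterministic polynomial time. The ratio is $1/2-\varepsilon$ for nonnegative $k$-submodular functions with $k\ge2$, and $1-1/e-\varepsilon$ for monotone submodular functions.

**Theorem 1.2 (Informal, see Theorem 4.1).** Under a matroid and $O(1)$ knapsacks, an integral solution with the same ratios can be found in deterministic polynomial time.

The number $k$ is part of the input. Even randomized algorithms need exponentially many queries to beat $1/2$ for $k=2$ [28], to beat $(k+1)/2k$ for monotone objectives [19], or to beat $1-1/e$ for monotone submodular functions [21]. So randomization does not improve the approximation threshold for $k=2$, for unbounded $k$, or in the monotone submodular case.

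### 1.2 Technical overview

**Round or cut.** Given a fractional point $x$, we run a labeling process with a constant number of steps. Its marginal gains define an affine function that dominates about half of the extension everywhere and is at most about the value of the process at $x$. Either that value is large, or the affine function separates $x$ from the optimum.

**Challenges in derandomization.** Carathéodory's theorem shrinks a distribution while preserving polynomially many known statistics. Three things that we need are not statistics of this kind.

1. Two different labels of an element must cancel each other's harm at labelings that depend on the unknown optimum.
2. The value of the process must be a lower bound on the true multilinear extension at a feasible point.
3. The outcome must admit deterministic rounding.

**Technical idea: independent batches.** Each step draws a *batch* of elements from its own small distribution, independently of the other steps. This distribution is computed so that a random exchange barely improves it, which gives the first-order identity that the analysis needs. A global sign gives exact cancellation between labels. Once the batches are fixed, each element needs only a constant number of coin flips, and these can be replaced by a polynomial-size sample space. Finally, independence lets us replace the batches by their means one at a time, which certifies the true multilinear value.

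### 1.3 Other related works

Oshima [22] derandomized unconstrained monotone $k$-submodular maximization. Randomized algorithms beyond $1/3$ under a matroid appear in [2, 12, 27]. For non-monotone submodular functions, deterministic algorithms are known for a matroid or a single knapsack [6, 13], including one at the optimal threshold for a matroid [30].

We use several earlier ideas. Keeping a distribution small through basic solutions is due to Buchbinder and Feldman [4], and we invoke their rounding theorem [6]. Hybrid solutions and pairwise monotonicity are used as in [18, 19, 28]. The exchange inequality follows non-oblivious local search [16], affine upper bounds appear in [23], and the treatment of large items follows [20]. Nearly orthogonal Gaussians in logarithmic dimension were used for pseudorandomness in [10]. Adamczyk, Ueltzen and Vondrák [1], following [11], used them to approximate the uniform mean of a submodular function. Our Lemma 3.2 is a labeled version of that construction, which we prove in the form we need.

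## 2 Preliminaries

The function $f$ is given by a value oracle and matroids by independence oracles. All data are rational, and running times suppress a polynomial in their encoding length.

**Marginals.** Let $f_{i,a}(s)$ be the value of $s$ with element $i$ set to $a$, minus its value with $i$ set to $0$. Write $f_i(s)=(f_{i,a}(s))_{a\in[k]}$. For $k\ge2$, $k$-submodularity is equivalent to the following two properties [28].

- *Orthant submodularity:* $f_{i,a}(s)$ does not increase when further elements are labeled.
- *Pairwise monotonicity:* $f_{i,a}(s)+f_{i,b}(s)\ge0$ for $a\ne b$.

A vector in $\mathbb R_{\ge0}^k$ is *balanced* if no entry exceeds half the sum. Such a vector can be efficiently written as a nonnegative combination of pairs $e_a+e_b$ with $a\neq b$. Its inner product with any $f_i(s)$ is therefore nonnegative.

We regard a monotone submodular function as a $2$-submodular function with two identical labels, and call this the *submodular case*. Thus $k\ge2$ throughout. Put $\alpha=1-1/e$ in the submodular case and $\alpha=1/2$ otherwise.

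**Multilinear extension.** For $x\in\mathbb R_{\ge0}^{n\times k}$, let $|x_i|=\sum_ax_{i,a}$ and $|x|=(|x_i|)_i$. Let $\Delta=\{x\ge0:|x_i|\le1\ \forall i\}$, and let $1_s\in\Delta$ be the indicator of a labeling $s$. The extension is $F(x)=\mathbb Ef(s)$, where independently $s_i=a$ with probability $x_{i,a}$. For a down-closed polytope $P\subseteq[0,1]^n$, put
$$P^c=\{x\in\Delta:|x|\in P\},\qquad F^*=\max_{P^c}F.$$

If $f$ is orthant submodular, then $F$ is affine in each block $x_i$ and all its second partial derivatives are nonpositive [18]. So $\nabla F$ is coordinatewise nonincreasing, and $F$ is concave along nonnegative directions. Since $F\ge0$,
$$F(y+\gamma v)\ge(1-\gamma)F(y)\quad\text{if }\gamma\in[0,1],\ \ y,\,y+v\in\Delta,\ \text{ and } v\ge0\text{ or }v\le0.\tag{1}$$

Let $M(y)$ be the maximum of $f$ over labelings that use only pairs $(i,a)$ with $y_{i,a}>0$. Apply (1) from $1_s$ down to $\gamma1_s$ and then up to $y$. This gives
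$$M(y)\le F(y)/(\gamma\varepsilon)\quad\text{if every positive entry of $y$ is at least $\gamma$ and every }|y_i|\le1-\varepsilon.\tag{2}$$

We also use [7, Lemma 2.2], applied to the erased set. If $s'$ arises from a fixed $s$ by erasing each label with probability at most $\gamma$, with arbitrary dependence, then
$$\mathbb Ef(s')\ge(1-\gamma)f(s).\tag{3}$$

## 3 Results for the multilinear relaxation

**Theorem 3.1 (Main theorem I).** Let $P\subseteq[0,1]^n$ be a down-closed polytope that contains the unit vectors and has a polynomial-time separation oracle. For every fixed $\varepsilon>0$, a deterministic algorithm running in time $(nk)^{O_\varepsilon(1)}$ returns $y\in P^c$ with $F(y)\ge(\alpha-\varepsilon)F^*$.

An element whose unit vector lies outside $P$ belongs to no feasible integral solution, so it can be deleted beforehand.

We prove the ratio $\alpha-O(\varepsilon)$. Fix powers of two
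$$1\gg\varepsilon\gg p\gg\delta\gg\omega,$$
each sufficiently small in terms of the preceding ones. Put $N=1/\delta$ and $d=2\log_2N$. Constants in $O(\cdot)$ are absolute, and those in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$.

Let $\tau_0$ be the largest value of a labeling with at most one labeled element. By subadditivity, $\tau_0\le F^*\le\max f\le n\tau_0$. We may assume $\tau_0>0$. We try a geometric sequence of guesses $\tau\in[\tau_0,n\tau_0]$, one of which is *correct*, meaning $(1-\varepsilon)F^*\le\tau\le F^*$.

### 3.1 A sample space and a schedule of rates

A *reader of depth $D$* for element $i$ is a deterministic rule that inspects symbols $\sigma_i^1,\sigma_i^2,\ldots\in\{-1,0,1\}$ in order. It stops after at most $D$ symbols and outputs a label in $\{0,\dots,k\}$. If it sees the symbol $0$, it stops at once and outputs $0$.

The *ideal mean* of $n$ readers is the mean $y\in\Delta$ of their output when all symbols are independent uniform signs. Its entries are multiples of $2^{-D}$. The next lemma is proved in Appendix A.

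**Lemma 3.2 (Sample space).** In time $n^{O_\omega(1)}$ one can list a distribution $\mathcal D_\omega$ on $\{-1,0,1\}^n$ with these properties.

1. It is invariant under $\sigma\mapsto-\sigma$, and $\Pr[\sigma_i=0]\le\omega$ for each $i$.
2. Let $f\ge0$ be orthant submodular. Run readers of depth $D$ and ideal mean $y$ on independent samples $\sigma^1,\dots,\sigma^D$ from $\mathcal D_\omega$. Their output $s$ satisfies
$$F(y)-2D\omega M(y)\ \le\ \mathbb Ef(s)\ \le\ \frac{F((1-\varepsilon)y)+2D\omega M(y)/\varepsilon}{1-\varepsilon}.$$

Now fix $x\in(1-\varepsilon)P^c$ and put $z=|x|$. Let $a_i$ maximize $x_{i,a}$, and let $b_i$ be any other label. Define
$$\chi_i=(2x_{i,a_i}-z_i)_+,\qquad \beta_i=x_i-\chi_ie_{a_i},\qquad u_i=\beta_i+(z_i+\chi_i/2)(e_{a_i}+e_{b_i}).$$
Both $\beta_i$ and $u_i$ are balanced. Also $|u_i|=3z_i$, and $u_i$ dominates both $x_i$ and $z_i(e_{a_i}+e_{b_i})$.

A clock $\theta$ runs from $1$ down to $0$. Put $\lambda(\theta)=\frac12+\theta$ and $\Lambda(\theta)=\frac12(\theta+\theta^2)$, so that $\Lambda'=\lambda$. Dropping the index $i$, define
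$$h=\frac{z\lambda}{1-z\Lambda},\qquad R=1+\theta h,\qquad \xi=\frac{\chi R}{2},\qquad v=\xi e_a+\frac{R}{2-\theta}\beta+\mu(e_a+e_b),$$
where $\mu$ is determined by $|v|=h$. The vector $v$ gives the rates at which an unlabeled element receives labels. Since $\int_0^1h\,d\theta=\ln\frac1{1-z}$, these rates label it with total probability $z$.

**Lemma 3.3 (Rates).** We have $\mu\ge0$, and
$$(2-\theta)v-Rx-\theta\xi\big((1-x_a)e_b-x_ae_a\big)$$
is a nonnegative multiple of $e_a+e_b$. Coordinatewise, $v$ and $dv/d\theta$ are bounded in absolute value by $O_\varepsilon(1)\,u$.

*Proof.* Since $Rx=R\beta+2\xi e_a$, the displayed vector equals $[(2-\theta)\mu-\theta\xi(1-x_a)](e_a+e_b)$. Substituting $|v|=h$, the bracket is nonnegative exactly when
$$(2-\theta)h\ \ge\ Rz+\theta\xi(1-2x_a)=R\Big(z+\frac\theta2\chi(1-z-\chi)\Big).$$

We have $\chi(1-z-\chi)\le z(1-z)^2$. Indeed, for $z\ge1/3$ the left side is at most $(1-z)^2/4$. For $z\le1/3$ it is at most $z(1-2z)$, because $\chi\le z$.

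Also $R=(1+z\theta^2/2)/(1-z\Lambda)$. The required inequality therefore follows from
$$\Big(1+\frac{z\theta^2}2\Big)\Big(1+\frac{\theta(1-z)^2}2\Big)\le1+\frac\theta2\Big[z+(1-z)^2\Big(1+\frac z2\Big)\Big]\le1+\frac\theta2\le(2-\theta)\lambda .$$
This also gives $\mu\ge0$. The last claim holds because $1-z\Lambda\ge\varepsilon$. ∎

### 3.2 Our algorithm

The process has steps $t=0,\dots,N$. Step $0$ is a warm-up that keeps later marginals bounded. Put $\theta_t=1-t\delta$ and $\lambda_t=\lambda(\theta_t)$. Let $p_{0,i}=p$. For $t\ge1$, let $p_{t,i}$ be $\delta\lambda_t/(1-z_i\Lambda(\theta_t))$ rounded down to a multiple of $2^{-d}=\delta^2$. Fix a set $E_{t,i}\subseteq\{\pm1\}^d$ of density $p_{t,i}$.

A *tag* consists of an ordered pair of labels and a mask in $\{\pm1\}^d$. For $z_i>0$, define a distribution $\nu_{t,i}$ on tags as follows. The mask is uniform and independent of the pair.

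- For $t\ge1$, the pair is $(a_i,a_i)$ with probability $\xi_i(\theta_t)/h_i(\theta_t)$. Such a tag is *pure*.
- Otherwise the pair consists of two distinct labels in uniformly random order. They are drawn in proportion to a pair decomposition of the balanced vector $v_i(\theta_t)-\xi_i(\theta_t)e_{a_i}$, or of $u_i$ when $t=0$.

A *batch* is a set of elements, each carrying one tag.

> **Algorithm 1: the probability space at $x$.**
> Start with $S_{-1}=0$ and all elements *free*. For $t=0,\dots,N$:
> 1. Compute a law for the batch $B_t$ by Lemma 3.4.
> 2. Independently of each other and of the past, draw $B_t$ and $\sigma^0,\dots,\sigma^d\sim\mathcal D_\omega$.
> 3. A free element with a zero among its $d+1$ symbols *dies* and keeps label $0$ forever. The other free elements are *eligible*.
> 4. An eligible $i\in B_t$ with mask $m$ *fires* if $(m_j\sigma^j_i)_{j=1}^d\in E_{t,i}$. It takes the first or second label of its tag according to the sign $\sigma_i^0$, and stops being free. Call the resulting labeling $S_t$.

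Nothing is actually sampled. The space is a product of a constant number of explicit lists of polynomial size, so every expectation is computed exactly. Define
$$V_t=\mathbb Ef(S_t),\qquad V=\max_{0\le t\le N}V_t,\qquad g_{t,i}=\mathbb E\big[\mathbf 1\{i\text{ is free after step }t\}\,f_i(S_t)\big].$$

Suppose $i$ joins the batch with probability $z_i$ and receives a fresh tag from $\nu_{t,i}$. For any fixed nonzero symbols, the mask and the random order make its vector of label probabilities equal to
$$\pi_{0,i}=pu_i/3,\qquad \pi_{t,i}=z_ip_{t,i}\frac{v_i(\theta_t)}{h_i(\theta_t)}=(1-O(\delta))\,\delta v_i(\theta_t)\quad(t\ge1).$$
We set $\pi_{t,i}=0$ if $z_i=0$.

The next lemma is proved in Appendix B. In this section we apply it with the free matroid and no cost vectors.

**Lemma 3.4 (Batches).** Let $z$ lie in the polytope of a matroid $\mathcal M$. Let $c_1,\dots,c_l\in[0,\zeta]^n$ satisfy $\langle c_j,z\rangle\le1$, where $\zeta\in(0,1]$ is fixed. Given the laws of the earlier batches, one can list in deterministic polynomial time a law for $B_t$, supported on tagged independent sets, such that:

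1. element $i$ appears with tag $\kappa$ with probability $z_i\nu_{t,i}(\kappa)$;
2. $V_t-V_{t-1}\ge\sum_i\mathbb E\big[\mathbf 1\{i\text{ is eligible in step }t\}\langle\pi_{t,i},f_i(S_t)\rangle\big]-\delta^2\tau$;
3. $\operatorname{Var}c_j(B_t)\le2\zeta$ for every $j$.

> **Algorithm 2: round or cut.**
> Run the central-cut ellipsoid method for polynomially many iterations, starting from a ball containing $\Delta$. At a center $x$:
> 1. If $x\notin(1-\varepsilon)P^c$, cut with a violated constraint.
> 2. Otherwise run Algorithm 1. If $V\ge(\alpha-6\varepsilon)\tau$, accept and stop.
> 3. Otherwise keep the halfspace $\{y:A(y)\ge A(x)\}$, with $A$ from Lemma 3.6.

### 3.3 Proof of Theorem 3.1: performance analysis

Define $g_t^+$ and $g_t^-$ like $g_t$, using the positive and negative parts of the marginals. Put $G=\langle u,g_0^+\rangle$.

**Lemma 3.5 (Gain of a step).** We have $G\le6(V+\tau)/p$, and $\langle u,g_t^++g_t^-\rangle\le2G$ for all $t\ge0$. For $t\ge1$,
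$$V_t-V_{t-1}\ge\delta\langle v(\theta_t),g_t\rangle-O_\varepsilon(\delta^2)(G+\tau).\tag{4}$$

*Proof.* An eligible element either stays free or fires. In Lemma 3.4(2), the first case contributes $\langle\pi_t,g_t\rangle$.

For $t=0$ the second case contributes a nonnegative amount, because $\pi_{0,i}$ is balanced. Hence $\langle u,g_0\rangle\le3(V_0+\delta^2\tau)/p$. Now give every free element that has a negative marginal at $S_0$ its worst label. The resulting value is nonnegative, so by orthant submodularity these negative marginals have total size at most $f(S_0)$. Thus $\langle u,g_0^-\rangle\le3V_0$, which proves the bound on $G$.

The vector $g_t^+$ is nonincreasing in $t$. Also $\langle u,g_t^-\rangle\le\langle u,g_t^+\rangle$, since each $u_i$ is balanced. This proves the second claim.

For $t\ge1$, the vector $\pi_{t,i}$ is balanced apart from a term $O_\varepsilon(\delta)z_ie_{a_i}$. Moreover,
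$$f_{i,a_i}(S_t)\ge-f_{i,b_i}(S_t)\ge-(f_{i,b_i}(S_{t-1}))_+ .$$
Given the past, a free element fires with probability $O_\varepsilon(\delta)$. So firing elements contribute at least $-O_\varepsilon(\delta^2)G$. Replacing $\pi_t$ by $\delta v(\theta_t)$ costs another $O_\varepsilon(\delta^2)G$. ∎

**Lemma 3.6 (Affine upper bound).** One can compute an affine function $A$ such that $A\ge(\alpha-\varepsilon)F$ on $\Delta$ and $A(x)\le V+\varepsilon(V+\tau)$.

*Proof.* By averaging, it is enough to prove the first inequality at the points $1_o$. Fix any labeling $o$. Let $H_t$ agree with $o$ on the elements that are free after step $t$, and with $S_t$ elsewhere. Put $U_t=\mathbb Ef(H_t)$. Then $H_{-1}=o$, and orthant submodularity gives
$$U_t\le V_t+\langle g_t,1_o\rangle.\tag{5}$$

Call an element *touched* in step $t$ if it dies or fires. We pass from $H_{t-1}$ to $H_t$ in three moves.

- Erase $o_i$ from each touched element, except those that fire with a pure tag and have $o_i=a_i$. Each erasure loses at most $f_{i,o_i}(S_{t-1})$.
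- Give label $a_i$ to the other elements that fire with a pure tag. By pairwise monotonicity and orthant submodularity, each loses at most $f_{i,b_i}(S_{t-1})$.
- Label the remaining firing elements. Let $H$ be the labeling before this move. Negating $\sigma^0$ leaves $H$ unchanged and switches every one of the new labels. The two outcomes are equally likely, and their meet and join both equal $H$. So this move loses nothing in expectation.

Step $0$ has no pure tags and touches each element with probability at most $2p$. Hence (3) gives $U_0\ge(1-2p)f(o)$.

For $t\ge1$, let $r_i$ be the probability that a free element $i$ is touched, and $r_i'$ the probability that it fires with a pure tag. Neither depends on the past, and
$$r_i=\delta h_i(\theta_t)+O_\varepsilon(\delta^2),\qquad r_i'=\delta\xi_i(\theta_t)+O_\varepsilon(\delta^2)z_i .$$
With $g=g_{t-1}$, the three moves show that $U_{t-1}-U_t\le L_t(1_o)$ for the affine function
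$$L_t(y)=\sum_i\Big[r_i\langle g_i,y_i\rangle+r_i'\big((1-y_{i,a_i})g_{i,b_i}-y_{i,a_i}g_{i,a_i}\big)\Big].$$

**General case.** Define
$$2A(y)=\sum_{t=1}^N\big[\delta V_{t-1}+\delta\langle g_{t-1},y\rangle+\theta_tL_t(y)\big].$$
By (5),
$$2A(1_o)\ge\sum_{t=1}^N(\theta_{t-1}U_{t-1}-\theta_tU_t)=U_0\ge(1-2p)f(o).$$

At the point $x$, Lemma 3.3 and pairwise monotonicity give
$$\delta\langle g_{t-1},x\rangle+\theta_tL_t(x)\le\delta(2-\theta_t)\langle v(\theta_t),g_{t-1}\rangle+O_\varepsilon(\delta^2)G.$$
Sum over $t$ and replace $g_{t-1}$ by $g_t$ on the right. By summation by parts and the bounds on $v$ and $dv/d\theta$, this changes the sum by $O_\varepsilon(\delta)G$. Now (4) yields
$$2A(x)\le\sum_{t=1}^N\big[\delta V_{t-1}+(2-\theta_t)(V_t-V_{t-1})\big]+O_\varepsilon(\delta)(G+\tau).$$
The sum equals $2V_N-V_0$. The error is at most $\varepsilon(V+\tau)$ because $\delta\ll p$.

**Submodular case.** The support of $H_t$ contains every element of the support of $o$ that has not died. Monotonicity and (3) give $U_t\ge(1-\delta)f(o)$ for all $t$.

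Let $W_t=\prod_{j=t+1}^N(1+\delta\lambda_j)^{-1}$, so that $W_N=1$ and $W_0=1/e+O(\delta)$. Define
$$A(y)=\sum_{t=1}^N(W_t-W_{t-1})\big(V_t+\langle g_t,y\rangle\big).$$
By (5), $A(1_o)\ge(1-1/e-O(\delta))f(o)$.

Here the marginals are nonnegative and do not depend on the label. Since $h_i\ge\lambda z_i$, we get $\lambda_t\langle g_t,x\rangle\le\langle v(\theta_t),g_t\rangle$. Using $W_t-W_{t-1}=\delta\lambda_tW_{t-1}$ and (4),
$$A(x)\le\sum_{t=1}^N(W_tV_t-W_{t-1}V_{t-1})+O_\varepsilon(\delta)(G+\tau)\le V+\varepsilon(V+\tau).\qquad∎$$

It remains to show that $V$ is attained by the true extension. Choose $t^*$ with $V_{t^*}=V$. Once the batches are fixed, $S_{t^*}$ is the output of readers of depth $D=(N+1)(d+1)$. Let $Y$ be their ideal mean. Since $\omega\ll2^{-D}$, Lemma 3.2 and (2) give
$$\mathbb E[f(S_{t^*})\mid\text{batches}]\le(1+O(\varepsilon))\,F((1-\varepsilon)Y).\tag{6}$$
Appendix C removes the conditioning and proves the following.

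**Lemma 3.7 (Certificate).** From a run of Algorithm 1 one can compute $y\in P^c$ with $F(y)\ge(1-O(\varepsilon))V$.

*Proof of Theorem 3.1.* Consider the correct guess $\tau$. Put $Q=(1-\varepsilon)P^c$, let $x^*\in Q$ be $(1-\varepsilon)$ times a maximizer of $F$ over $P^c$, and let $K=(1-\varepsilon^2)x^*+\varepsilon^2Q$.

By (1), $F\ge(1-3\varepsilon)F^*$ on $K$. So every function $A$ from Lemma 3.6 is at least $(\alpha-4\varepsilon)\tau$ on $K$. At a center $x\in Q$ that is not accepted, $A(x)<(\alpha-4\varepsilon)\tau$. Hence every cut is proper and keeps $K$.

The set $Q$ contains $(1-\varepsilon)$ times the unit simplex, so $K$ has volume at least $2^{-\mathrm{poly}(nk)}$. The ellipsoid method [17] must therefore accept within polynomially many iterations. Over all guesses, take the accepted run with the largest $V$ and apply Lemma 3.7. ∎

## 4 Results for a matroid and $O(1)$ knapsacks

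**Theorem 4.1 (Main theorem II).** Fix $l$ and $\varepsilon>0$. Suppose the support of a labeling must be independent in a matroid $\mathcal M$ and satisfy $l$ knapsack constraints. A deterministic algorithm running in time $(nk)^{O_{\varepsilon,l}(1)}$ returns a feasible labeling of value at least $(\alpha-\varepsilon)\mathrm{OPT}$.

Let $P_{\mathcal M}$ be the matroid polytope, and write the knapsacks as $\langle c_j,\cdot\rangle\le1$. Points on a constant grid can be rounded by the following lemma, proved in Appendix D.

**Lemma 4.2 (Rounding scheme).** For fixed $D',\varepsilon,l$, the following holds for all sufficiently small $\zeta>0$. Suppose all costs are at most $\zeta$. Let $y$ have entries that are multiples of $2^{-D'}$, and suppose
$$|y_i|\le1-\varepsilon,\qquad |y|\in P_{\mathcal M},\qquad \langle c_j,|y|\rangle\le1-\varepsilon/2,\qquad F(y)\le2\tau .$$
Then a feasible $s$ with $f(s)\ge F(y)-\varepsilon\tau$ can be found in deterministic polynomial time.

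*Proof of Theorem 4.1.* The constant $\zeta$ is chosen after all other parameters.

**Small costs.** Order the labeled elements of an optimum greedily by marginal value. Guess the first $m=\lceil l/(\zeta\varepsilon)\rceil$ of them with their labels, or the whole optimum if it is smaller. Every later element has marginal at most $\mathrm{OPT}/m$ on this prefix.

Fix the prefix inside $f$, contract it in $\mathcal M$, and reduce the budgets. Delete the loops, and delete every element that costs more than $\zeta$ times some remaining budget. The optimum loses at most $l/\zeta$ elements, and so at most $\varepsilon\,\mathrm{OPT}$ in value. After dropping exhausted knapsacks and rescaling the others, all costs are at most $\zeta$.

Let $P$ be the intersection of the resulting matroid and knapsack polytopes. It has a separation oracle [15], and $F^*\ge(1-\varepsilon)\mathrm{OPT}$. Run Algorithm 2, using $\mathcal M$ and $c_1,\dots,c_l$ in Lemma 3.4. For the correct guesses it accepts a run with $V\ge(\alpha-O(\varepsilon))F^*$.

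**The matroid.** Put $w_i=\sum_{t\ge1}\delta\lambda_t\mathbf 1\{i\in B_t\}$. Call $i$ *bad* if $z_i\ge\varepsilon$ and
$$w_i<(1-\varepsilon)z_i\qquad\text{or}\qquad\sum_{t\ge1}p_{t,i}\mathbf 1\{i\in B_t\}>\ln\frac1{1-z_i}+\varepsilon^2 .$$
The two sums have means within $O_\varepsilon(\delta)$ of $z_i$ and $\ln\frac1{1-z_i}$, and variances $O_\varepsilon(\delta)$. By Chebyshev's inequality, $i$ is bad with probability $O_\varepsilon(\delta)$, even conditionally on any one batch.

Erase from $S_{t^*}$ the labels that bad elements received after step $0$. Erasing label $a$ from $i$ loses at most $(f_{i,a}(S_0))_+$. The later batches and symbols are independent of step $0$, so the expected loss is at most
$$O_\varepsilon(\delta)\sum_{t\ge1}\langle\pi_t,g_0^+\rangle=O_\varepsilon(\delta)G\le\varepsilon(V+\tau).$$

Given the batches, the pruned labeling is still the output of readers of depth $D$. So (6) holds for it, with its own ideal mean $Y'$. In $Y'$, the mass that $i$ receives after step $0$ is at most $(1+O(\varepsilon))w_i$. There are three cases.

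- If $i$ is bad, this mass is zero.
- If $z_i<\varepsilon$, then $p_{t,i}\le\delta\lambda_t/(1-\varepsilon)$.
- Otherwise the mass is at most $z_i+2\varepsilon^2\le(1+2\varepsilon)z_i$, while $w_i\ge(1-\varepsilon)z_i$.

Since $\sum_{t\ge1}\delta\lambda_t\le1$, the vector $b=(1-p)w+p1_{B_0}$ lies in $P_{\mathcal M}$, and $\mathbb Eb\le z$. For a suitable absolute integer $C$, the point $y=(1-C\varepsilon)Y'$ satisfies $|y|\le b$. Its entries are multiples of $2^{-D'}$, where $D'=D+\log_2(1/\varepsilon)$. By (1) and (6),
$$\mathbb EF(y)\ge(\alpha-O(\varepsilon))F^*.$$

**The knapsacks.** Let $X=\sum_j\langle c_j,b-\mathbb Eb\rangle^2$. Lemma 3.4(3) gives $\mathbb EX\le2l\zeta$. Suppose some $\langle c_j,b\rangle$ exceeds $1-\varepsilon/2$. Then $X\ge\varepsilon^2/4$. Since $y/(1+\sqrt X)\in P^c$, we get
$$F(y)\le(1+\sqrt X)F^*=O(X/\varepsilon^2)F^*.$$
Such tuples of batches contribute $O(l\zeta/\varepsilon^2)F^*\le\varepsilon F^*$ to $\mathbb EF(y)$.

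So some tuple gives a point $y$ that satisfies the hypotheses of Lemma 4.2 and has $F(y)\ge(\alpha-O(\varepsilon))F^*$. There are polynomially many guesses and tuples. Run the rounding procedure on each and return the best feasible result. ∎

## 5 Conclusions and future works

The ratios $1/2$ and $1-1/e$ need no randomness, either for the relaxation over a general down-closed polytope or for integral solutions under a matroid and $O(1)$ knapsacks.

Our results have three limitations. The exponent of the running time grows very quickly with $1/\varepsilon$. For intersections of several matroids we derandomize the relaxation but not the rounding. Finally, we do not determine the best ratio for each fixed $k\ge3$, and we do not treat non-monotone functions with $k=1$.

## A Proof of Lemma 3.2: the sample space

Notation in this appendix is local. Let $g:\{-1,0,1\}^n\to[0,M]$ be orthant submodular. Let $\bar g(\lambda)$ be its mean when the coordinates independently take each of the values $\pm1$ with probability $\lambda/2$. We construct $\mathcal D_\omega$, not depending on $g$, such that
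$$\min_{\lambda\in[1-\omega,1]}\bar g(\lambda)-\omega M\le\mathbb E_{\mathcal D_\omega}g\le\max_{\lambda\in[1-\omega,1]}\bar g(\lambda)+\omega M.\tag{7}$$

**Construction.** Let $\gamma$ be a small constant multiple of $\omega$, and put $\rho=\gamma^3$. Choose a matrix $Z\in\{\pm\ell^{-1/2}\}^{n\times\ell}$, where $\ell=O(\rho^{-2}\log2n)$ is a perfect square, such that distinct rows have inner product at most $\rho$ in absolute value. By Hoeffding's inequality the rows can be chosen greedily, in time $\mathrm{poly}(n,2^\ell)$.

Let $\Gamma$ be a standard Gaussian vector in $\mathbb R^\ell$. Obtain $\Xi$ by rounding each coordinate, independently and without bias, to a neighboring point of $\rho\mathbb Z$. Independently, draw $T\in[0,\gamma]$ with density $w(t)=30t^2(\gamma-t)^2/\gamma^5$. Put $\sigma=\operatorname{sgn}_T(Z\Xi)$, where $\operatorname{sgn}_t$ gives the sign of each entry whose absolute value exceeds $t$, and $0$ for the other entries.

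**A Hessian inequality.** Let $\varphi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\kappa,\infty)$. For $t\ge0$, let $H(y,t)$ be the multilinear extension of $g$ at the point with blocks $(\varphi(y_i-t),\varphi(-y_i-t))$.

Apply the chain rule. The terms of $\partial_t^2H$ that involve block $i$ alone sum to $\partial_i^2H$, because the extension is affine in each block. The terms that involve blocks $i\ne j$ are nonpositive, and up to sign they are the terms of $\partial_i\partial_jH$. Therefore
$$\sum_{i\ne j}|\partial_i\partial_jH|\le\sum_i\partial_i^2H-\partial_t^2H .$$
Put $h(y)=\int w(t)H(y,t)\,dt$. Both $w$ and $w'$ vanish at the endpoints, so integrating by parts twice gives
$$\sum_{i\ne j}|\partial_i\partial_jh|\le\sum_i\partial_i^2h+K,\qquad K=60M/\gamma^2.\tag{8}$$

**Correlated and independent Gaussians.** For centered Gaussian vectors $X_0,X_1$ with covariances $C^0,C^1$, the interpolation formula states that
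$$\mathbb Eh(X_1)-\mathbb Eh(X_0)=\tfrac12\int_0^1\sum_{i,j}(C^1-C^0)_{ij}\,\mathbb E\,\partial_i\partial_jh(X_r)\,dr,$$
where $X_r$ has covariance $(1-r)C^0+rC^1$.

Take $X_1=cZ\Gamma$ with $1\le c\le2$. By (8), the difference is at least $-2\rho K$ when $C^0=c^2(1-\rho)I$, and at most $2\rho K$ when $C^0=c^2(1+\rho)I$. Note that $\rho K=O(\gamma)M$.

**Discretization.** Let $c=1/(1-\rho)$. We claim that $\Gamma_1\preceq\Xi_1\preceq c\Gamma_1$ in the convex order. These variables are symmetric, so it suffices to compare $\mathbb E(\cdot-t)_+$ for $t\ge0$.

Put $q(t)=\mathbb E(\Gamma_1-t)_+$. This function is convex and decreasing, with $q''\le0.4$. The function $\mathbb E(\Xi_1-t)_+$ is its linear interpolation on $\rho\mathbb Z$, so
$$q(t)\le\mathbb E(\Xi_1-t)_+\le\min\{q(t-\rho),\ q(t)+\rho^2/20\}.$$
On the other hand, $\mathbb E(c\Gamma_1-t)_+=c\,q(t-\rho t)$. This is at least $q(t-\rho)$ for $t\ge1$. For $t\le1$ it is at least $q(t)+\rho q(1)\ge q(t)+0.08\rho$. The claim follows.

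The entries of $Z$ have equal absolute values. So (8) shows that $h(Z\xi)+K\|\xi\|_2^2/(2\ell)$ is convex in each coordinate of $\xi$. Replacing coordinates one at a time gives
$$\mathbb Eh(Z\Gamma)-O(\rho K)\le\mathbb Eh(Z\Xi)\le\mathbb Eh(cZ\Gamma)+O(\rho K).$$

Now let $\kappa\to0$. Then $\mathbb Eh(Z\Xi)\to\mathbb Eg(\sigma)$. For independent Gaussians $X_0$ as above, $\mathbb Eh(X_0)$ tends to an average of values $\bar g(\lambda)$ with $\lambda\ge1-O(\gamma)$. This proves (7) with error $O(\gamma)M$. Chebyshev's inequality also gives
$$\Pr[\sigma_i=0]\le\Pr[|\Gamma_1|\le2\gamma]+\rho^2/\gamma^2=O(\gamma).$$

To obtain a finite list, condition on $\|\Xi\|_1\le\ell/\gamma$, an event of probability at least $1-\gamma$. This leaves $(1/\gamma)^{O(\ell)}$ grid points, each producing at most $n+1$ vectors $\sigma$. Approximate their probabilities by rationals, preserving symmetry. The total change in variation distance is $O(\gamma)$.

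**Readers.** Replace the layers $\sigma^j$ by uniform signs one at a time, starting with the last. When treating layer $j$, fix the earlier layers and average over the later, uniform ones. The value is then $F$ at a point whose $i$th block, for a reader that is still running, is $y_i^+$, $y_i^-$ or $0$ according to $\sigma^j_i$. This is an orthant submodular function $g$ of $\sigma^j$, with range in $[0,M(y)]$.

By (1), $\bar g(\lambda)\ge\lambda\bar g(1)$. So (7) gives a loss of at most $2\omega M(y)$ per layer, which proves the lower bound.

For the upper bound, apply the same argument to $s\mapsto F((1-\varepsilon)1_s)$, which is at least $(1-\varepsilon)f(s)$. Now every block has mass at most $1-\varepsilon$. So (1) gives $\bar g(1)\ge(1-\omega/\varepsilon)\bar g(\lambda)$ for $\lambda\in[1-\omega,1]$, and the error per layer is at most $2\omega M(y)/\varepsilon$. ∎

## B Proof of Lemma 3.4: computing a batch

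Add $r=n+2$ dummy elements of zero value and cost, each with one trivial tag, and truncate the resulting matroid to rank $r$. Decompose $z$ into independent sets [15] and pad them with dummies. This gives an explicit random base $C$, whose marginals we still call $z$. Choosing all tags from one common uniform variable gives an initial law of polynomial support that satisfies property 1.

For any tagged set $B$, let $\Phi(B)$ be the expectation of $f(S_t)$ when $B_t=B$. For fixed past and symbols, a tagged element either does nothing or receives a fixed label. So $\Phi$ is orthant submodular in the tags. Also $0\le\Phi\le n\tau$ and $\Phi(\emptyset)=V_{t-1}$.

**An exchange step.** Given a tagged base $B$, draw $C$ independently. Take a bijection $\phi:C\to B$ that fixes $B\cap C$ and makes every $B-\phi(i)+i$ a base [3]. Choose $i\in C$ uniformly, remove $\phi(i)$, and insert $i$ with a fresh tag. The removed element is uniform in $B$, so property 1 is preserved.

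Orthant submodularity gives two bounds. First,
$$\sum_{j\in B}\big(\Phi(B)-\Phi(B-j)\big)\le\Phi(B)-\Phi(\emptyset).$$
Second, the gain from inserting $i$ into $B-\phi(i)$ is at least its gain on $B-i$. The fresh tag is independent of everything else. Hence the new base $B'$ satisfies
$$r\,\mathbb E[\Phi(B')-\Phi(B)]\ge\sum_i\mathbb E\big[\mathbf 1\{i\text{ eligible}\}\langle\pi_{t,i},f_i(S_t)\rangle\big]-(V_t-V_{t-1}).$$
So whenever property 2 fails, an exchange step raises $\mathbb E\Phi$ by at least $\delta^2\tau/r$.

For a cost vector $c$, the increment of $c(B)$ has conditional mean $(\langle c,z\rangle-c(B))/r$. Its second moment is at most $2\zeta/r$. Thus
$$\operatorname{Var}c(B')\le(1-2/r)\operatorname{Var}c(B)+2\zeta/r .$$
Property 3 therefore holds after $O(r\log(2n/\zeta))$ steps and continues to hold. At most $rn/\delta^2$ further steps establish property 2.

**Keeping the support small.** After each step, replace the law by a basic feasible solution of the linear system that preserves the total mass, the tagged marginals, $\mathbb E\Phi$, and each $\mathbb Ec_j(B)^2$. There are polynomially many equations, so the support remains polynomial.

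The coefficients of the system and the transition probabilities have polynomial encoding length, uniformly over the steps. So each step adds only polynomially many bits to the common denominator of the law. ∎

## C Proof of Lemma 3.7: certifying the multilinear value

For $t\le t^*$, put $q_{t,i}=p_{t,i}(e_a+e_{a'})/2$ if $i\in B_t$ has the pair $(a,a')$, and $q_{t,i}=0$ otherwise. The vectors $q_t$ are independent, with means $\pi_t$, and
$$Y_i=\sum_tq_{t,i}\prod_{j<t}(1-|q_{j,i}|).$$
Let $Y^+$ be the same expression with one more, deterministic, term $q_{t^*+1}=\varepsilon u/3$. Since each $u_i$ is balanced, $F((1-\varepsilon)Y^+)\ge F((1-\varepsilon)Y)$.

On $\Delta/(1-\varepsilon)$ define
$$J(y)=\frac1\varepsilon\int_{1-2\varepsilon}^{1-\varepsilon}F(\lambda y)\,d\lambda .$$
This function is nonnegative and has nonpositive second partial derivatives. By (1) and (6), $V\le(1+O(\varepsilon))\mathbb EJ(Y^+)$.

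Put $\eta_0=p$ and $\eta_t=\delta$ for $t\ge1$. We show that replacing $q_t$ by its mean loses a factor of at most $1+O_\varepsilon(\eta_t^2)$.

Fix all the other vectors, each at a realization or at its mean. Write $Y^+=y+a-b$, where $y$ is the value at $q_t=0$, the vector $a$ is the mass added by $q_t$, and $b$ is the later mass that it displaces. Both $a$ and $b$ are nonnegative and linear in $q_t$. Denote their means by $\bar a$ and $\bar b$.

Since $\sum_jp_{j,i}=O(1/\varepsilon)$, the appended term ensures $y\ge\Omega_\varepsilon(1)u$. Hence $\bar a\le\eta y$ and $b\le\eta y$ for some $\eta=O_\varepsilon(\eta_t)$. Put $y^\pm=(1\pm\eta)y$. Concavity along nonnegative directions and monotonicity of the gradient give
$$\mathbb EJ(y+a-b)\le J(y)+\langle\nabla J(y^-),\bar a\rangle-\langle\nabla J(y^+),\bar b\rangle,$$
$$J(y+\bar a-\bar b)\ge J(y)+\langle\nabla J(y^+),\bar a\rangle-\langle\nabla J(y^-),\bar b\rangle .$$
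With $\psi(\mu)=J(\mu y)$, the loss is therefore at most $2\eta\,(\psi'(1-\eta)-\psi'(1+\eta))$.

The function $\lambda\mapsto F(\lambda y)$ is concave and nonnegative on $[0,1]$. If $m$ is its maximum, then it is $(2m/\varepsilon)$-Lipschitz on $[\varepsilon/2,1-\varepsilon/2]$, and $J(y)\ge\varepsilon m$. Differentiating
$$\psi(\mu)=\frac1{\varepsilon\mu}\int_{(1-2\varepsilon)\mu}^{(1-\varepsilon)\mu}F(\lambda y)\,d\lambda$$
twice gives $|\psi''(\mu)|=O_\varepsilon(J(y))$ for $|\mu-1|\le\varepsilon/2$. Finally, (1) gives $J(y)\le2J(y+\bar a-\bar b)$. This proves the claimed factor.

Let $\bar y$ be the value of $Y^+$ after every $q_t$ is replaced by its mean. Since $\sum_t\eta_t^2\le p^2+\delta$,
$$V\le(1+O(\varepsilon))J(\bar y)\le(1+O(\varepsilon))F((1-2\varepsilon)\bar y).$$
Moreover $\sum_{t\ge1}|\pi_{t,i}|\le(1+O_\varepsilon(\delta))\ln\frac1{1-z_i}$, so
$$|\bar y_i|\le(p+\varepsilon)z_i+1-(1-z_i)^{1+O_\varepsilon(\delta)}\le(1+2\varepsilon)z_i .$$
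Thus $(1-2\varepsilon)\bar y\in P^c$ is the required point. ∎

## D Proof of Lemma 4.2: deterministic rounding

We use the following result.

**Theorem (Buchbinder and Feldman [6, Theorem 1.2]).** Let $R$ be the union of a constant number of given sets, each included independently with a given probability. Suppose the marginals of $R$ lie in $P_{\mathcal M}$. For a nonnegative submodular function $g$, an independent set $T$ with $g(T)\ge\mathbb Eg(R)$ can be found in deterministic polynomial time.

**Penalizing the knapsacks.** Consider only labelings that use pairs in the support of $y$. Each of their costs is at most $2^{D'}$. By (2), their values are at most $M=2^{D'+1}\tau/\varepsilon$. Define
$$\Pi(s)=\frac{4M}\varepsilon\sum_j\big(c_j(\operatorname{supp}s)-1+\varepsilon/2\big)_+,\qquad \tilde f=f-\Pi+\frac{4Ml\,2^{D'}}\varepsilon .$$
A convex function of a nonnegative linear form is supermodular. So $\tilde f$ is orthant submodular, with range in $[0,\tilde M]$, where $\tilde M/\tau$ is a constant independent of $\zeta$.

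Under independent sampling from $y$, each cost has mean at most $1-\varepsilon/2$ and variance at most $\zeta$. So $\mathbb E\Pi\le4Ml\sqrt\zeta/\varepsilon\le\varepsilon\tau/2$.

It suffices to find $s$ with independent support and $\tilde f(s)\ge\tilde F(y)-\varepsilon\tau/2$. Such an $s$ satisfies $f(s)-\Pi(s)\ge F(y)-\varepsilon\tau>-M$. Violating a knapsack would make $\Pi(s)>2M$, so $s$ is feasible.

**Forming blocks.** Put $q_i=|y_i|$, and let $L$ be a large constant power of two. Each element with $q_i>0$ reads $2\log_2L$ symbols. It uses them to choose a uniform color in $[L]$ and a label. Under uniform signs, label $a$ has probability $y_{i,a}/q_i$ rounded down to a multiple of $1/L$. The remaining outcomes, and any zero symbol, give label $0$. The symbols come from Lemma 3.2, with a sufficiently small constant $\omega'$.

For each outcome, group the labeled elements into blocks by their value of $q_i$ and their color. There are at most $2^{D'}L$ blocks. Include each block independently, with probability equal to its value of $q_i$. The marginals are at most $|y|$, so the theorem applies to $\tilde f$ with these labels fixed. Return the best result over all outcomes.

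Its value is at least the mean of $\tilde f$ over both the symbols and the block choices. To bound this mean, fix the set $I$ of included (value, color) pairs. The labeling is then the output of readers whose ideal mean $y^I$ satisfies
$$(1-\rho_I)y\le y^I\le(1+\rho_I)y .$$
For each value $q$, the fraction of included colors has mean $q$ and variance at most $q/L$. So we may take $\mathbb E\rho_I=O_{D'}(L^{-1/2})$.

Since $|y_i|\le1-\varepsilon$, two applications of (1) give $\tilde F(y^I)\ge\tilde F(y)-O(\rho_I/\varepsilon)\tilde M$. The lower bound in Lemma 3.2 loses a further $4\omega'\tilde M\log_2L$. Choosing $L$ large and then $\omega'$ small makes the total expected loss at most $\varepsilon\tau/2$. ∎
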